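# Bandits with Budgeted Ranking Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandits with ranking feedback, the learner sees only the order of the arms' empirical means. We ask *how many times it needs to see this order*. With numerical rewards, $O(\log\log T)$ batches give $\tilde O(\sqrt T)$ regret. We show that, with rankings and any fixed number of Gaussian arms, $\Theta(\log^3T)$ observations are necessary and sufficient for $O(\sqrt T)$ regret. For two arms, we determine the minimax regret up to universal constants for every horizon $T$ and every budget of $M$ adaptively timed observations. If $M=o(\log T)$, the exponent $2/3$ of explore-then-commit cannot be improved. If $M$ is proportional to $\log T$, the optimal exponent is determined by the persistence exponent of a Gaussian autoregression. If $M/\log T\to\infty$, the minimax regret is
$$\sqrt T\,\exp\left(\Big(\frac{|\zeta(1/2)|}{8\sqrt2\,\pi}+o(1)\Big)\sqrt{\frac{\log^3T}{M}}+O(1)\right),$$
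where $\zeta$ is the Riemann zeta function.

## 1 Introduction

Maran et al. [2024] introduced *bandits with ranking feedback*, where rewards are hidden and the learner is shown, after each round, the arms sorted by empirical mean. Their motivations are human evaluators and companies that will not disclose revenues. In both cases, every ranking has a cost: a person must be asked, or private information must be released. It is therefore natural to ask how few rankings are enough.

A single ranking does not say whether two arms are close. The learner infers this from changes in their order, and a change that is undone between two observations is never seen. We determine the regret caused by these missed changes.

**Original contributions.** We allow the learner $M$ queries of the ranking, at rounds of its choice. For two Gaussian arms, we prove that the minimax regret is $\Theta(T^{\beta})$, where $\beta\in(1/2,2/3)$ is the root of an explicit equation and depends only on $M/\log T$. The hidden constants are universal. For $n$ arms, we prove that $O(\sqrt{nT})$ regret requires $\Omega(\log^3(T/n))$ queries. We also give an algorithm with $O(\log^3T)$ queries and regret
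$$O\big(\log n\,\sqrt{nT\min\{n,\log T\}}\big).$$
The best published bound we know is $62n^4\log^2(T)\sqrt T$, for the R-LPE algorithm of Maran et al., which receives a ranking in every round.

**Related works.** We take two ideas from Maran et al. Their lower bounds use the event that the ranking never changes, and R-LPE compares a count of $w$ favorable rankings with $\sqrt{Tw}$ pulls, which suggests the windows used here. Liu et al. [2026] extend ranking feedback to adversarial utilities. Bacchiocchi et al. [2026] limit the number of best-action queries, but their learner also sees rewards.

Our question is the ordinal counterpart of batched bandits [Perchet et al., 2016, Gao et al., 2019], where $O(\log\log T)$ batches give $\tilde O(\sqrt T)$ regret. Lau et al. [2026] allow one bit per batch, through a quantizer chosen by the learner. Such learners can test whether a margin is exceeded, whereas ours can test only its sign.

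Majumdar et al. [2001] introduced the eigenvalue $\lambda$ of Section 3.1. Ehrhardt et al. [2002] observed a square-root cusp in the corresponding exponent. Rigorous bounds and the dense-sampling limit appear in Aurzada and Baumgarten [2011] and Feldheim et al. [2025]. The constant $\zeta(1/2)$ enters through the classical continuity correction for Gaussian walks [Siegmund, 1979, Broadie et al., 1997].

**Paper structure.** Section 2 defines the model. Section 3 treats two arms, and Section 4 treats many arms. Complete proofs are in Appendix A (persistence estimates), Appendix B (lower bounds), and Appendix C (upper bounds).

## 2 Problem formulation

**Setting and interaction.** Arm $i\in[n]$ yields independent $\mathcal N(\mu_i,\sigma_i^2)$ rewards, with unknown $\mu_i,\sigma_i\in[0,1]$. The learner knows the horizon $T$ and a budget $M\ge1$. Each round proceeds as follows.

1. The learner pulls an arm. The reward is hidden and updates that arm's empirical mean.
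2. If every arm has been pulled, the learner may make a *query*. The answer lists the arms by decreasing empirical mean, with ties going to the lower index.

At most $M$ queries are allowed on every run.

**Example.** Suppose that two arms are pulled alternately, the first paying $2,0,4$ and the second $1,3,0$. The rankings after rounds $2,4,6$ are $\langle1,2\rangle,\langle2,1\rangle,\langle1,2\rangle$. A learner that queries only after rounds 2 and 6 sees no sign that the arms are close.

**Policies and regret.** A policy chooses pulls and queries using its own randomness and the earlier answers. Let $\Delta_i=\max_j\mu_j-\mu_i$, and let $Z_i(T)$ count the pulls of arm $i$. The regret is $R_T=\sum_i\Delta_i\,\mathbb E Z_i(T)$, and $R^*_n(T,M)$ is its minimax value.

The letters $c,C$ denote positive universal constants whose values may change, and $\lesssim,\gtrsim,\asymp$ hide such constants. We write $W$ for a standard Brownian motion and $Z$ for a standard normal variable.

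## 3 Analysis with two arms

### 3.1 The persistence exponent

The process $Y(t)=e^{-t/2}W(e^t)$ is stationary and reversible, with standard Gaussian law $\gamma$ and semigroup
$$P_\eta f(x)=\mathbb E f\big(e^{-\eta/2}x+\sqrt{1-e^{-\eta}}\,Z\big).$$
On $L^2(\gamma)$, the operator $P_\eta$ multiplies the $k$-th Hermite polynomial by $e^{-k\eta/2}$. Let $\Pi$ denote multiplication by $\mathbf 1_{(0,\infty)}$.

**Definition 1.** For $\eta>0$, let
$$\lambda(\eta)=\|\Pi P_\eta\Pi\|,\qquad \varphi(\eta)=-\log\lambda(\eta),\qquad \theta(\eta)=\frac{\varphi(\eta)}{\eta},\qquad \varepsilon(\eta)=\frac12-\theta(\eta).$$
We also set $\lambda(0)=1$ and $\varphi(0)=0$.

A Brownian motion keeps its sign on $[1,m]$ with probability of order $m^{-1/2}$. When it is checked only at the times $e^{j\eta}$, the exponent drops from $1/2$ to $\theta(\eta)$. The next lemma quantifies this drop.

**Lemma 1.** *The function $\varphi$ is concave and nondecreasing, with $0<\varphi(\eta)\le\min\{\eta/2,\log2\}$. As $\eta\to0$,*
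$$\varepsilon(\eta)\sim\frac{|\zeta(1/2)|}{2\pi}\sqrt\eta .$$
*Moreover, for all $0<\eta\le\eta'$,*
$$\varepsilon(\eta)\asymp\min\{1,\sqrt\eta\},\qquad 0\le\varepsilon(\eta')-\varepsilon(\eta)\le C\big(\sqrt{\eta'}-\sqrt\eta\big).\tag{1}$$

**Definition 2.** For real $T>1$, let $\rho(T,M)$ be the unique $\rho>1$ such that
$$\rho^{3/2}\exp\Big(M\varphi\Big(\frac{\log\rho}{M}\Big)\Big)=T.\tag{2}$$
Equivalently, $\rho=T^{\beta(h)}$, where $h=(\log T)/M$ and $\beta(h)\in(1/2,2/3)$ is the root of
$$\beta\,\big(3/2+\theta(\beta h)\big)=1 .$$

### 3.2 Lower bound

The learner can place its queries anywhere, so we need an estimate that holds for every placement.

**Lemma 2.** *If $L>0$ and $t_0\le\dots\le t_M\le t_0+L$, then*
$$\mathbb P\big(Y(t_j)>0\text{ for all }j\big)\ge e^{-4}\,e^{-M\varphi(L/M)}.$$

**Theorem 1 (Lower bound).** *For all $T\ge2$ and $M\ge1$, we have $R_2^*(T,M)\gtrsim\rho(T,M)$. This holds even if both variances are known to equal one.*

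*Proof (sketch).* A policy with regret $R$ can afford only $m\asymp R$ pulls of an arm that always ranks last. If that arm is in fact better by $m^{-1/2}$, Lemma 2 shows that it still always ranks last with probability $\gtrsim e^{-M\varphi((\log m)/M)}$. On this event the regret is of order $T/\sqrt m$, which leads to (2). See Appendix B. ∎

### 3.3 Upper bound

Our algorithm, Stable-Ranking Commitment (SRC), takes a spacing $\eta>0$ and an integer $m\ge1$. Set
$$k_j=\lceil e^{j\eta}\rceil,\qquad b=\lceil1/\eta\rceil,\qquad B=e^{mb\eta},\qquad \varepsilon=\varepsilon(\eta),\qquad K=m+\lceil2C_0/\varepsilon\rceil,$$
where $C_0$ is a universal constant fixed in the proof.

*Block* $\ell\ge1$ consists of the indices $(\ell-1)b<j\le\ell b$. To *inspect* it, the learner takes these indices in order. For each $j$, it pulls the arms alternately until both have $k_j$ pulls, and then queries. The block is *unstable* if it contains an index $j$ such that $j-1$ was also queried and the two answers differ. Otherwise it is *stable*.

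**Algorithm 1 (SRC).** Start with $\ell=1$ and deadline $D=m$, and repeat the following steps.

1. Inspect block $\ell$.
2. If $\ell=D$, or if $K$ blocks have been inspected, commit to the leader of the last ranking.
3. If block $\ell$ is stable, set $\ell\leftarrow\ell+1$. Otherwise, set $D\leftarrow m+\lfloor(\ell-1)/2\rfloor$ and then $\ell\leftarrow\min\{D,\ \ell+1+\lfloor\varepsilon\ell\rfloor\}$.

A change seen after about $w$ pulls thus postpones commitment to about $B\sqrt w$ pulls. It also triggers a pause in querying. The pauses make it very unlikely that the budget runs out early, and they are short enough to cost only a constant factor in regret.

**Theorem 2 (Upper bound).** *For all $T\ge2$ and $M\ge1$, we have $R_2^*(T,M)\lesssim\rho(T,M)$.*

*Proof (sketch).* The last change of order occurs after about $\Delta^{-2}$ pulls, so exploration costs $O(B)$. A change of measure reduces the probability of a wrong commitment to persistence probabilities at zero gap. These bound its cost by $O(TB^{-1/2-\theta(\eta)})$, and the two terms balance at $B\asymp\rho$. See Appendix C.1. ∎

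### 3.4 Regret/budget trade-off

**Corollary 1.** *We have $R^*_2(T,M)\asymp T^{\beta((\log T)/M)}$. In particular, the following hold as $T\to\infty$.*

1. *If $M=o(\log T)$, then $R_2^*=T^{2/3-o(1)}$.*
2. *If $M/\log T\to x\in(0,\infty)$, then $R_2^*=T^{\beta(1/x)+o(1)}$, with $1/2<\beta(1/x)<2/3$.*
3. *If $M/\log T\to\infty$, then*
$$\log\frac{R_2^*}{\sqrt T}=\Big(\frac{|\zeta(1/2)|}{8\sqrt2\,\pi}+o(1)\Big)\sqrt{\frac{\log^3T}{M}}+O(1).$$
4. *$R_2^*=O(\sqrt T)$ if and only if $M=\Omega(\log^3T)$.*
5. *$R_2^*=\tilde O(\sqrt T)$ if and only if $M=\Omega\big(\log^3T/(\log\log T)^2\big)$.*

*Proof.* The first claim combines Theorems 1 and 2. Item 1 follows from $2^{-M}T\le\rho^{3/2}\le T$, and item 2 from the continuity of $\beta$. For the others, write $\beta=1/(2-\varepsilon(\beta h))$. Lemma 1 gives $\beta(h)-1/2\asymp\min\{1,\sqrt h\}$, which proves items 4 and 5. It also gives $\beta(h)-1/2\sim\frac14\cdot\frac{|\zeta(1/2)|}{2\pi}\sqrt{h/2}$ as $h\to0$, which proves item 3. ∎

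For illustration, the eigenvalues tabulated by Majumdar et al. [2001] give $\beta\approx0.597$ at $M\approx0.185\log T$ and $\beta\approx0.538$ at $M\approx1.21\log T$. The constant in item 3 is about $0.041$.

## 4 Analysis with many arms

The lower bound extends to $n$ arms. Here the hard instances use unequal variances.

**Theorem 3.** *For $n\ge2$, $T\ge2n$ and $M\ge1$, we have $R_n^*(T,M)\gtrsim n\,\rho(T/n,M)$.*

For the upper bound, we compare all arms with a single *pivot* in each window. Set
$$H=\min\{n,\log T\},\qquad p=\big\lceil\log_2\sqrt{HT/n}\big\rceil,\qquad B=2^p,\qquad N_r=B2^r\quad(0\le r\le p).$$
The grid consists of the integers $\lceil2^{j/p^2}\rceil$ for $0\le j\le2p^3$. It contains every power of two up to $B^2$.

**Algorithm 2 (Pivot Window Elimination, PWE).** Initially all arms are active. For each distinct grid value $k$, in increasing order, do the following.

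1. Bring every active arm to $k$ pulls, and query.
2. If $k=4^r$, let the pivot $\pi_r$ be the highest-ranked active arm.
3. If $k=N_r$, remove each active arm that ranked below $\pi_r$ at all grid values in $[4^r,N_r]$, unless it has already been chosen as a pivot $\pi_s$ with $s>r$.

Since $4^p=N_p$, exactly one arm survives. Commit to it.

**Theorem 4.** *For $n\ge2$ and $T\ge2n$, PWE makes $O(\log^3T)$ queries and has regret $R_T\lesssim\log n\,\sqrt{nHT}$.*

Theorems 3 and 4, together with $\beta(h)-1/2\asymp\min\{1,\sqrt h\}$, give the following result.

**Corollary 2.** *For every fixed $n\ge2$, $\Theta(\log^3T)$ queries are necessary and sufficient for $O(\sqrt T)$ regret.*

We do not determine the full trade-off for $n\ge3$, and our upper bounds use the Gaussian assumption.

## References

- F. Aurzada and C. Baumgarten. Survival probabilities of weighted random walks. arXiv:1101.4857, 2011.
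- F. Bacchiocchi, M. Castiglioni, A. Marchesi, and F. E. Stradi. Multi-armed bandits with best-action queries. arXiv:2605.08287, 2026.
- M. Broadie, P. Glasserman, and S. Kou. A continuity correction for discrete barrier options. *Math. Finance*, 7, 1997.
- J. T. Chang and Y. Peres. Ladder heights, Gaussian random walks and the Riemann zeta function. *Ann. Probab.*, 25, 1997.
- M. D. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.*, 28, 1975.
- G. Ehrhardt, A. J. Bray, and S. N. Majumdar. Persistence of a continuous stochastic process with discrete-time sampling: non-Markov processes. *Phys. Rev. E*, 65, 2002.
- N. Feldheim, O. Feldheim, and S. Mukherjee. Persistence and ball exponents for Gaussian stationary processes. *Comm. Pure Appl. Math.*, 2025.
- Z. Gao, Y. Han, Z. Ren, and Z. Zhou. Batched multi-armed bandits problem. *NeurIPS*, 2019.
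- I. Lau, D. McMorrow, K. Jamieson, and J. Scarlett. Batched stochastic linear bandits with 1-bit communication constraints. arXiv:2605.30976, 2026.
- M. Liu, Y. Chen, Z. Fan, G. Farina, A. Ozdaglar, and K. Zhang. Online learning and equilibrium computation with ranking feedback. arXiv:2603.19221, 2026.
- S. N. Majumdar, A. J. Bray, and G. Ehrhardt. Persistence of a continuous stochastic process with discrete-time sampling. *Phys. Rev. E*, 64, 2001.
- D. Maran, F. Bacchiocchi, F. E. Stradi, M. Castiglioni, N. Gatti, and M. Restelli. Bandits with ranking feedback. *NeurIPS*, 2024.
- E. Nelson. The free Markoff field. *J. Funct. Anal.*, 12, 1973.
- V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *Ann. Statist.*, 44, 2016.
- D. Siegmund. Corrected diffusion approximations in certain random walk problems. *Adv. Appl. Probab.*, 11, 1979.
- E. M. Stein. Interpolation of linear operators. *Trans. Amer. Math. Soc.*, 83, 1956.
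- C. Stone. On moment generating functions and renewal theory. *Ann. Math. Statist.*, 36, 1965.

## A Proofs of the persistence estimates

We use two published facts.

**Hypercontractivity** [Nelson, 1973]. In every dimension, $\|P_\eta f\|_q\le\|f\|_p$ whenever $p>1$ and $q-1=e^\eta(p-1)$.

**Gaussian overshoot.** Let $r(y)$ be the expected overshoot of a standard Gaussian random walk at its first passage over $y\ge0$. Then
$$|r(y)-r_\infty|\le Ce^{-cy},\qquad r_\infty=|\zeta(1/2)|/\sqrt{2\pi}.\tag{3}$$
For the limit, see Siegmund [1979] and Chang and Peres [1997]. The rate follows from the renewal theorem of Stone [1965] applied to the ladder heights, which have a density and exponential moments.

For $\eta>0$, the operator $\Pi P_\eta\Pi$ is compact and positive semidefinite, and its kernel is positive on $(0,\infty)^2$. It therefore has a unit eigenfunction $\psi$ with eigenvalue $\lambda(\eta)$ that is positive on $(0,\infty)$ and zero elsewhere.

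### A.1 Proof of Lemma 1

*Basic properties.* We have
$$\lambda(\eta)=\sup\{\langle f,P_\eta f\rangle: f=\Pi f,\ \|f\|_2=1\}.$$
By the Hermite expansion, each function in this supremum is nonincreasing and log-convex in $\eta$. Hence $\varphi$ is nondecreasing and concave. Testing with $\Pi1$ gives $\lambda\ge1/2$. Testing with $x^+$, and using $P_\eta x^+\ge e^{-\eta/2}x$, gives $\lambda\ge e^{-\eta/2}$. Also, $\lambda<1$ because $\psi$ is not constant. It follows that $\varphi$ is $\frac12$-Lipschitz and that $\varepsilon$ is nondecreasing.

*The eigenfunction.* Put $a=e^{-\eta/2}$, and let $\psi_k$ be the coefficients of $\psi$ in the orthonormal Hermite basis. Since $\sum_k(1-a^k)\psi_k^2=1-\lambda\le1-a$, we have
$$\sum_{k\ge1}(1+a+\dots+a^{k-1})\,\psi_k^2\le1 .$$
Along any sequence $\eta\to0$, the eigenfunctions are therefore precompact in $L^2(\gamma)$. Any limit $\psi_*$ is nonnegative, vanishes on $(-\infty,0)$, has unit norm, and satisfies $\|\psi_*'\|_2^2=\sum_kk\psi_{*,k}^2\le1$.

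The function $\psi_*(x)-\psi_*(-x)$ thus has mean zero and squared norm $2$, and its derivative has squared norm at most $2$. By its Hermite expansion, it is linear. Hence $\psi\to\sqrt2\,x^+$ in $L^2(\gamma)$.

*The eigenvalue.* Extend $r$ by $r(y)=-y$ for $y<0$, so that (3) holds on all of $\mathbb R$. Conditioning on the first step gives $r(y)=\mathbb Er(y+Z)$ for $y>0$. For such $y$, it follows that
$$r'(y)=\mathbb E\big[Z\,(r(y+Z)-r_\infty)\big]=O(e^{-cy}).$$
Let $s=\sqrt{1-a^2}$ and $f(x)=x+s\,r(x/s)$. Then $f$ vanishes on $(-\infty,0)$, and $f\to x^+$ uniformly as $\eta\to0$. For $x>0$ we have $P_\eta f(x)=ax+s\,r(ax/s)$, so
$$\frac{P_\eta f(x)-af(x)}{s(1-a)}=r(x/s)+\frac{r(ax/s)-r(x/s)}{1-a}.$$
The right side is uniformly bounded for $\eta\le1$ and tends pointwise to $r_\infty$. Take the inner product with $\psi$, and use $\langle\psi,P_\eta f\rangle=\lambda\langle\psi,f\rangle$. This gives
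$$\frac{\lambda-a}{s(1-a)}\longrightarrow r_\infty\frac{\langle x^+,1\rangle}{\langle x^+,x^+\rangle}=\frac{|\zeta(1/2)|}{\pi}.$$
Since $s(1-a)\sim\eta^{3/2}/2$ and $\eta\varepsilon(\eta)=\log(\lambda/a)$, the claimed asymptotics follow.

*Regularity.* The asymptotics and monotonicity give the first part of (1). The function $g(\eta)=\eta\varepsilon(\eta)$ is convex, with $0\le g(\eta)\le C\eta^{3/2}$. Almost everywhere, therefore,
$$\varepsilon'(\eta)\le g'(\eta)/\eta\le g(2\eta)/\eta^2\le C/\sqrt\eta.$$
Integrating gives the second part. ∎

### A.2 Proof of Lemma 2

The proof combines a variational argument in the style of Donsker and Varadhan [1975] with complex interpolation as in Stein [1956]. Let $\eta=L/M$, let $\psi$ be the corresponding eigenfunction, and let $\nu=\psi^2\gamma$. Put
$$\alpha=-\frac{d}{dt}\log\langle\psi,P_t\psi\rangle\Big|_{t=\eta}\ge0.$$
We first show that, for every bounded real function $v$ and every $t\ge0$,
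$$\log\langle\psi e^v,P_t(\psi e^v)\rangle\ge-\varphi(\eta)+2\int v\,d\nu-\alpha(t-\eta).\tag{4}$$

Define $P_w$ for $\operatorname{Re}w\ge0$ through the Hermite expansion, and set
$$\Phi(z)=P_{(\eta+z(t-\eta))/2}(\psi e^{zv}).$$
This $L^2$-valued function is bounded and continuous on $0\le\operatorname{Re}z\le1$, and analytic inside. Imaginary times act unitarily, and $|P_uf|\le P_u|f|$ for $u\ge0$. Hence $\|\Phi(z)\|_2\le\|\Phi(\operatorname{Re}z)\|_2$.

By the three-lines theorem, $\log\|\Phi(z)\|_2^2$ is convex on $[0,1]$. At $z=0$ its value is $-\varphi(\eta)$. Its derivative there is $2\int v\,d\nu-\alpha(t-\eta)$, because $\Pi P_\eta\psi=\lambda\psi$. Evaluating the tangent line at $z=1$ proves (4).

Now let $\eta_j=t_j-t_{j-1}$, $f_0=\Pi1$, and $f_j=\Pi P_{\eta_j}f_{j-1}$. By reversibility, the probability in the lemma equals $\int f_M\,d\gamma$. On $(0,\infty)$ we have $2^{-j}\le f_j\le1$, so $v=\frac12\log(f_{j-1}/f_j)$ is bounded there.

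Put $g=\psi^2/f_j$ on $(0,\infty)$ and $g=0$ elsewhere, so that $\psi e^v=\sqrt{f_{j-1}g}$. The arithmetic–geometric mean inequality and the symmetry of $P_{\eta_j}$ give
$$\langle\psi e^v,P_{\eta_j}(\psi e^v)\rangle\le\int g\,P_{\eta_j}f_{j-1}\,d\gamma=1 .$$
Thus (4) yields $\int\log(f_j/f_{j-1})\,d\nu\ge-\varphi(\eta)-\alpha(\eta_j-\eta)$. Since $\sum_j\eta_j\le M\eta$, summing gives $\int\log f_M\,d\nu\ge-M\varphi(\eta)$. By Jensen's inequality,
$$\log\int f_M\,d\gamma\ge-M\varphi(\eta)-2\int\log\psi\,d\nu .$$
Finally, let $q=1+e^\eta$. Hypercontractivity gives $\|\psi\|_q\le1/\lambda$. By Jensen's inequality again,
$$\int\log\psi\,d\nu\le\frac{\log\int\psi^q\,d\gamma}{q-2}\le\frac{q}{q-2}\,\varphi(\eta)\le\Big(1+\frac2\eta\Big)\varphi(\eta)<2 .\qquad∎$$

### A.3 Persistence on the integer grid

**Lemma 3.** *Let $k_j=\lceil e^{j\eta}\rceil$ and $y_j=\log(k_j/k_{j-1})$. For $0\le i\le i'$,*
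$$\prod_{j=i+1}^{i'}\lambda(y_j)\le C\lambda(\eta)^{i'-i}.$$
*Consequently, for disjoint intervals of indices $I_1,\dots,I_r$, the probability that $W(k_j)$ has constant sign on each interval is at most $C^r\lambda(\eta)^{|I_1|+\dots+|I_r|}$.*

*Proof.* We have $y_j\le\eta+2/k_j$. By (1), $\varphi(y_j)\ge\theta(\eta)y_j-Cy_jk_j^{-1/2}$. The first claim now follows from
$$\sum_{j\ge1}y_jk_j^{-1/2}\le\int_0^\infty e^{-x/2}dx=2,\qquad \sum_{j=i+1}^{i'}y_j\ge(i'-i)\eta-1.$$
For the second claim, fix the $r$ signs. The probability is then $\langle1,A1\rangle$, where $A$ is a product of transition operators and half-line projections. By symmetry and the first claim, the factors within $I_s$ have total norm at most $C\lambda(\eta)^{|I_s|-1}$. All other factors are contractions. Sum over the signs and use $\lambda\ge1/2$. ∎

## B Proofs of the lower bounds

**Lemma 4.** *There is a universal $A\ge1$ such that, for $m\ge1$ and any set of at most $M$ points $v_j\in[1/m,2]$,*
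$$\mathbb P\big(m^{-1/2}<W(v_j)\le A\text{ for all }j\big)\ge c\,e^{-M\varphi((\log m)/M)}.$$

*Proof.* Let $E(u)$ be the event that $W(v_j)>m^{-1/2}$ whenever $v_j\le u$, and let $E=E(2)$. With constant probability, $W(1/(2m))>m^{-1/2}$. Apply Lemma 2 to the independent increments after time $1/(2m)$, with $L=\log(4m)$. Since $\varphi$ is $\frac12$-Lipschitz, we obtain $\mathbb P(E)\ge c\,e^{-M\varphi((\log m)/M)}$.

It remains to impose the upper barrier. For $u\le1$, put $u'=\max\{u,1/m\}$. The lower-barrier events are increasing in the increments of $W$, so they are positively correlated by Harris's inequality. Hence
$$\mathbb P(E)\ge\mathbb P(E(u))\;\mathbb P\big(W(u')\ge2\sqrt{u'}\big)\;\mathbb P\Big(\min_{[0,2]}W>-\sqrt{u'}\Big)\ge c\sqrt u\;\mathbb P(E(u)).$$
Suppose that $\max_{[0,2]}W>A$. Since $\sum_{i\ge0}2^{-i/4}<7$, some $u=2^{-i}$ satisfies $\max_{[u,2u]}W-W(u)>Au^{1/4}/7$. For fixed $u$, this event is independent of $E(u)$ and has probability at most $e^{-A^2/(98\sqrt u)}$. Therefore
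$$\mathbb P\Big(E,\ \max_{[0,2]}W>A\Big)\le C\,\mathbb P(E)\sum_{i\ge0}2^{i/2}e^{-A^22^{i/2}/98},$$
which is at most $\mathbb P(E)/2$ for large $A$. ∎

**Proof of Theorems 1 and 3.** Consider a policy with worst-case regret $R$. Its first $n$ pulls use no feedback, so some arm receives at most one of them in expectation. Giving that arm mean one and the others mean zero shows that $R\ge n-1$. Put $m=4R/(n-1)\ge4$. Both theorems follow from
$$m\gtrsim\rho\big(T/(n-1),M\big).\tag{5}$$
This is immediate if $m>T/2$, so assume that $m\le T/2$.

Fix the policy's random seed. Answering $\langle1,\dots,n\rangle$ to every query produces a deterministic schedule of pulls and queries. Let $m_i$ be the number of pulls of arm $i$ in this schedule. Draw all rewards in advance, and let $E$ be the event that the ranking equals $\langle1,\dots,n\rangle$ at every scheduled query. On $E$, the actual run follows the schedule.

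*Two arms with unit variances.* Suppose that the arms have $a_j$ and $b_j$ pulls at the $j$-th scheduled query, and put $v_j=1/a_j+1/b_j$. The differences of empirical means at queries $i$ and $j$ have covariance $\min\{v_i,v_j\}$. They are therefore jointly distributed as $\mu_1-\mu_2+W(v_j)$.

Under $\mu=(1,0)$, the event $E$ has probability at least $\mathbb P(\min_{[0,2]}W>-1)>1/2$ for every seed. Thus $\mathbb Em_2\le2R$, and $m_2\le m$ with probability at least $1/2$ over the seed. For these seeds, all $v_j$ lie in $[1/m,2]$. Under the alternative $\mu=(0,m^{-1/2})$, Lemma 4 then bounds the probability of $E$ from below.

*Many arms.* If all arms are deterministic and $\mu=(1,0,\dots,0)$, then $E$ always holds, so $\sum_{i\ge2}\mathbb Em_i\le R$. Hence some fixed $i\ge2$ has $m_i\le m$ with probability at least $1/2$.

Define the alternative as follows. Arms $j<i$ always pay $1/2$, and arms $j>i$ always pay $0$. Arm $i$ has standard deviation $\sigma=1/(2A)$ and mean $1/2+\sigma m^{-1/2}$. Its empirical means are jointly distributed as $1/2+\sigma(m^{-1/2}-W(1/k))$, for $k\ge1$. The event $E$ holds if these lie in $(0,1/2)$ at all scheduled queries, so Lemma 4 applies again.

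*Conclusion.* In either alternative, with probability at least $c\,e^{-M\varphi((\log m)/M)}$, the policy makes at least $T/2$ pulls with gap at least $c\,m^{-1/2}$. Therefore
$$\frac{(n-1)m}{4}=R\gtrsim Tm^{-1/2}e^{-M\varphi((\log m)/M)} .$$
If $m$ is smaller than $\rho=\rho(T/(n-1),M)$, then the monotonicity of $\varphi$ and (2) give $m^{3/2}\gtrsim\rho^{3/2}$. This proves (5). ∎

## C Proofs of the upper bounds

We analyze both algorithms on infinite reward sequences. Truncating a run at round $T$ can only reduce its exploration cost.

### C.1 Two arms

**Lemma 5.** *For a universal $C_1\ge1$, SRC makes at most $mb+C_1\max\{1,\eta^{-3/2}\}$ queries and has regret*
$$R_T\lesssim B+TB^{-1/2-\theta(\eta)}.$$

*Proof.* There are at most $Kb$ queries, so the first claim follows from (1).

Write $\theta=\theta(\eta)$, $d=b\eta\ge1$, and $q=\lambda(\eta)^b=e^{-\theta d}$. Either $b=1$ or $d<2$, so $q\ge1/e$.

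Let $\Delta>0$ be the gap, and let $\sigma^2=\sigma_1^2+\sigma_2^2\le2$. If $\sigma=0$, SRC commits correctly after at most $2B$ pulls of each arm. Otherwise, the reward sum of the better arm minus that of the other, after $k$ pulls each, can be written as $\sigma X(k)$. Here $X$ is a Brownian motion with drift $\delta=\Delta/\sigma$. Let $N$ be the number of pulls of each arm at commitment. Then
$$R_T\le\Delta\,\mathbb EN+\Delta T\,\mathbb P(X(N)<0).$$

*Exploration.* Let $g$ be the last zero of $X$. If block $\ell$ is unstable, then $g\ge e^{(\ell-1)d}$. The algorithm never passes its deadline, so $N\le2B\max\{1,\sqrt g\}$. By time inversion, $g$ has the law of $Z^2/\delta^2$. Hence $\Delta\,\mathbb EN\le2B(\Delta+\sigma)\le5B$.

*Wrong commitment.* The stopping time $N$ is bounded. The likelihood ratio with respect to zero drift is $e^{\delta X(N)-\delta^2N/2}$, so $\mathbb P(X(N)<0)\le\mathbb E_0e^{-\delta^2N/2}$. It therefore suffices to prove
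$$\delta\,\mathbb E_0e^{-\delta^2N/2}\lesssim B^{-1/2-\theta}.\tag{6}$$
We split the expectation according to how the algorithm stops.

*Case 1: it stops at a deadline $D=m+i$, with $i\ge0$.* Every earlier unstable block has index at most $2i+2$. Hence every block $\ell$ with $2(1+\varepsilon)i+4\le\ell<m+i$ was inspected and is stable. By Lemma 3, this has probability at most
$$Cq^{m-(1+2\varepsilon)i}\le CB^{-\theta}e^{di/2},$$
where we used $\theta(1+2\varepsilon)=\frac12-2\varepsilon^2$. The bound holds trivially if there are no such blocks.

Also, $N\ge Be^{di}$. With $z_i=\delta\sqrt B\,e^{di/2}$, the contribution to the left side of (6) is at most
$$CB^{-1/2-\theta}\sum_{i\ge0}z_ie^{-z_i^2/2}.$$
The sum is universally bounded because $z_{i+1}/z_i\ge\sqrt e$.

*Case 2: it stops before the deadline, after $K$ inspections.* Let $F$ be the set of unstable blocks among the first $K-1$ inspected. No jump reached the deadline, so $F$ determines which blocks were inspected. The last of them has index $K+\sum_{\ell\in F}\lfloor\varepsilon\ell\rfloor$.

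The $K-1-|F|$ earlier stable blocks form at most $|F|+1$ runs of consecutive blocks. By Lemma 3 and $q\ge1/e$, a given $F$ occurs with probability at most $C^{|F|+1}q^K$. Since $\delta e^{-\delta^2N/2}\le N^{-1/2}$, summing over $F$ bounds the contribution by
$$C(qe^{-d/2})^K\prod_{\ell\ge1}\big(1+Ce^{-\lfloor\varepsilon\ell\rfloor/2}\big)\le C(qe^{-d/2})^Ke^{C_0/\varepsilon}.$$
This inequality fixes the universal constant $C_0$. We have $(qe^{-d/2})^m=B^{-1/2-\theta}$, $qe^{-d/2}\le e^{-1/2}$, and $K-m\ge2C_0/\varepsilon$. The contribution is thus $O(B^{-1/2-\theta})$, which proves (6). ∎

**Proof of Theorem 2.** We may assume that $T$ is large. Let
$$\rho=\rho(T,M),\qquad L=\log\rho,\qquad \eta_0=L/M,\qquad x=\big\lceil C_1\max\{1,\eta_0^{-3/2}\}\big\rceil.$$
Since $L\ge\frac12\log T$, there are universal constants $C_2,c_2$ such that $x\le M/2$ whenever $C_2\le M\le c_2\log^3T$.

In this range, run SRC with $\eta=L/(M-x)$ and $m=\lfloor(M-x)/b\rfloor$. We have $m\ge1$ because $M-x\ge x\ge b$. By Lemma 5, there are at most $M$ queries. If $b=1$, then $\log B=L$, and otherwise $L-2\le\log B\le L$. Thus $B\asymp\rho$.

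Next, we check that $L(\theta(\eta_0)-\theta(\eta))\le C$. If $\eta_0\ge1$, this quantity equals $M\varphi(\eta_0)-(M-x)\varphi(\eta)\le x\log2\le C$. If $\eta_0<1$, then (1) bounds it by
$$CL\sqrt{\eta_0}\,x/M=Cx\,\eta_0^{3/2}\le C.$$
Lemma 5 and (2) now give $R_T\lesssim\rho+T\rho^{-1/2-\theta(\eta_0)}=2\rho$.

If $M<C_2$, explore-then-commit uses one query and has regret $O(T^{2/3})$. This is $O(\rho)$ because $\rho^{3/2}\ge2^{-M}T$.

If $M>c_2\log^3T$, use only $M'=\lfloor c_2\log^3T\rfloor$ queries. By (1) and (2), $\rho(T,M')\lesssim\sqrt T\le\rho(T,M)$. ∎

### C.2 Many arms

**Proof of Theorem 4.** There are at most $2p^3+1=O(\log^3T)$ queries.

Write the empirical mean of arm $i$ after $k$ pulls as $\mu_i+\sigma_iW_i(k)/k$, with independent Brownian motions $W_i$. Let $i^*$ be the optimal arm of lowest index, and let $\Gamma$ be the gap of the final survivor. By the exception in step 3, each pivot $\pi_r$ stays active throughout $[4^r,N_r]$.

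*Exploration.* Let $\xi_r=\max_i\sup_{k\ge4^r}|W_i(k)|/k$. By time inversion,
$$\mathbb P(\xi_r\ge z)\le2ne^{-4^rz^2/2}.$$
The final survivor is always active, so $\Delta_{\pi_s}\le\Gamma+2\xi_s$ for every $s$. If $\Delta_i>\Gamma+4\xi_r$, then arm $i$ is not a pivot $\pi_s$ for any $s\ge r$. While active, it also ranks below $\pi_r$ throughout $[4^r,N_r]$. It is therefore removed by count $N_r$.

Pulls of arms with $\Delta_i\le2\Gamma$ cost at most $2\Gamma T$ in total. Any other arm is pulled at most $B\big(1+\sum_r2^r\mathbf 1\{\xi_r\ge\Delta_i/8\}\big)$ times. The tail bound gives $\sum_r2^r\Delta_i\,\mathbb P(\xi_r\ge\Delta_i/8)\lesssim\sqrt{\log n}$. Hence
$$R_T\le2T\,\mathbb E\Gamma+CnB\sqrt{\log n}.\tag{7}$$

*The loss after removing $i^*$.* Let $A_r$ be the event that $i^*$ is removed at count $N_r$, and set
$$U_r=2\sum_{s=r}^p\max_i\frac{|W_i(N_s)|}{N_s},\qquad G_r=\max\{\Delta_i:\Delta_i\le U_r\}.$$
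The highest-ranked active arm at count $N_s$ is still active at count $N_{s+1}$. Comparing these successive leaders shows that $\Gamma\le U_r$ on $A_r$. Since $\Gamma$ is one of the gaps, we also have $\Gamma\le G_r$ on $A_r$. We claim that
$$\mathbb E[\mathbf 1_{A_r}G_r]\lesssim\sqrt{\frac{4^r\log n}{N_r}}\;\|G_r\|_2=\frac{\sqrt{N_r\log n}}{B}\,\|G_r\|_2 .\tag{8}$$

Choose a power of two $u\ge1$ with $\log n\le u\le2\log n$. If $u4^r>N_r$, then (8) is immediate, so assume otherwise. Consider the stationary process $Y(t)=(e^{-t/2}W_i(e^t))_{i\in[n]}$, and put
$$f_a(y)=\mathbb P\big(\pi_r=a\mid Y(\log4^r)=y\big).$$
Hypercontractivity and $0\le f_a\le1$ give
$$\sum_a\|P_{\log u}f_a\|_2\le\sum_a\|f_a\|_{1+1/u}\le\sum_a\mathbb P(\pi_r=a)^{u/(u+1)}\le n^{1/(u+1)}\le e .$$

If $a=i^*$ or $\sigma_a=\sigma_{i^*}=0$, the event $A_r\cap\{\pi_r=a\}$ is empty. Otherwise, up to a null set, it forces $Y(\log k)$ into the half-space $\{\sigma_ay_a>\sigma_{i^*}y_{i^*}\}$ at every grid value $k\in[u4^r,N_r]$. By rotation invariance and tensorization, $P_t$ restricted to this half-space has norm $\lambda(t)$.

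Apply the Markov property and Lemma 3, with $\eta=(\log2)/p^2$. Since $G_r$ depends only on the process from time $\log N_r$ onward, we obtain
$$\mathbb E\big[\mathbf 1_{A_r}\mathbf 1\{\pi_r=a\}\,G_r\big]\le C\,\|P_{\log u}f_a\|_2\Big(\frac{u4^r}{N_r}\Big)^{\theta(\eta)}\|G_r\|_2 .$$
By (1), $\varepsilon(\eta)\log B\le C$, so replacing $\theta(\eta)$ with $1/2$ costs only a constant factor. Summing over $a$ proves (8).

*Summation.* Minkowski's inequality gives $\|U_r\|_q\le Cn^{1/q}\sqrt{q/N_r}$ for $q\ge1$. Hence $\mathbb P(U_r\ge z)\le Cne^{-cN_rz^2}$. From $G_r\le U_r$ we get
$$\sum_r\sqrt{N_r}\,\|G_r\|_2\lesssim(p+1)\sqrt{\log n}.$$
From $G_r\le\sum_i\Delta_i\mathbf 1\{U_r\ge\Delta_i\}$ we also get
$$\sum_r\sqrt{N_r}\,\|G_r\|_2\le\sum_i\sum_r\Delta_i\sqrt{N_r}\;\mathbb P(U_r\ge\Delta_i)^{1/2}\lesssim n\sqrt{\log n}.$$
Since $\Gamma=0$ when no $A_r$ occurs, (8) yields $\mathbb E\Gamma\lesssim H\log n/B$. Substituting this into (7), with $B\asymp\sqrt{HT/n}$, gives $R_T\lesssim\log n\,\sqrt{nHT}$. ∎
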